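# The slowest and the fastest decay in the fractional Laplacian of graphs with polynomial volume growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph of bounded degree, the entries of the fractional Laplacian $L_G^\alpha$, $\alpha\in(0,1)$, are known to be $O(d^{-2\alpha})$ in the geodesic distance $d$, and Schweitzer has conjectured the rate $d^{-4\alpha}$. We determine how far the known bound can be improved for finite, connected, unweighted graphs whose balls of radius $r$, up to the diameter, contain $r^\nu$ nodes within a fixed factor. The optimal exponent is $2\alpha+(3\nu-1)/(\nu+1)$. The conjecture therefore holds for all these graphs and all $\alpha$ exactly when $\nu\ge3$. We also prove lower bounds for every off-diagonal entry, namely $c\,d^{-(\nu+2\alpha)/(2-\nu)}$ for $\nu<2$, $\exp(-Cd^{1/4})$ for $\nu=2$, and $\exp(-Cd^\theta)$ with $\theta=\min\{1,(\nu-1)^2/(\nu+1)\}$ for $\nu>2$. If the fixed factor is large enough, explicit graphs attain the first two lower bounds up to constants, and the third up to an arbitrarily small loss in $\theta$. In particular, volume growth guarantees a power-law lower bound if and only if $\nu<2$.

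## 1. Introduction

This paper concerns the size of the entries $[L_G^\alpha]_{xy}$, where $L_G$ is the Laplacian of an undirected graph $G$ and $\alpha\in(0,1)$. Up to sign, these entries are the jump rates of a nonlocal diffusion on $G$. Their dependence on the geodesic distance $d=d(x,y)$ thus describes how strongly remote parts of a network interact.

Benzi, Bertaccini, Durastante and Simunec [3] derived a bound of order $d^{-\alpha}$ from Jackson's theorem. Schweitzer [12] improved it to $d^{-2\alpha}$, for all positive semidefinite matrices of bounded norm, by means of the Lévy–Khintchine representation. His estimate is the one quoted in recent work such as [6]. He observed a steeper decay on chains, cycles and random geometric graphs in the unit square, and conjectured the rate $d^{-4\alpha}$ [12, Section 4.2]. Without further assumptions this is too much to ask for $\alpha>1/2$, because the rate on the infinite chain is $d^{-1-2\alpha}$ [4]. On the lattice $\mathbb Z^\nu$, however, the rate is $d^{-\nu-2\alpha}$; see, e.g., [8]. We therefore ask how much decay the dimension of a graph enforces, and how much it permits. We measure dimension by the exponent $\nu\ge 1$ for which balls of radius $r$ contain about $r^\nu$ nodes.

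The closest earlier results come from the study of heat kernels on infinite graphs. Barlow, Coulhon and Grigor'yan [2] showed that such growth implies the optimal on-diagonal bound $O(t^{-\nu/(\nu+1)})$. Combined with a Gaussian factor (see, e.g., [7]) and inserted into the Lévy–Khintchine representation, it leads to the exponent $2\alpha+2\nu/(\nu+1)$. This is the best exponent we are able to extract from the literature. Under the much stronger hypothesis of two-sided sub-Gaussian estimates with walk dimension $d_w$, the exponent is $\nu+\alpha d_w$. Barlow [1] showed that the possible values are $2\le d_w\le\nu+1$.

We prove that volume growth alone gives the exponent $2\alpha+(3\nu-1)/(\nu+1)$ and no more. We complement this with the following lower bounds, which hold for every pair of distinct nodes.

| growth | lower bound | sharpness |
|---|---|---|
| $1\le\nu<2$ | $c\,d^{-(\nu+2\alpha)/(2-\nu)}$ | up to $c$ |
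| $\nu=2$ | $\exp(-Cd^{1/4})$ | up to $C$ |
| $2<\nu<3$ | $\exp(-Cd^{(\nu-1)^2/(\nu+1)})$ | up to any $\varepsilon>0$ in the power of $d$ |
| $\nu\ge3$ | $\exp(-Cd)$ | up to any $\varepsilon>0$ in the power of $d$ |

Sharpness always refers to families of finite graphs with a common, sufficiently large growth constant. In the last two rows, this constant depends on $\varepsilon$. For instance, among graphs that grow like the square grid, an entry of $\sqrt{L_G}$ can be as large as $c\,d^{-8/3}$ and as small as $\exp(-cd^{1/4})$. Apart from the constants, neither extreme can be exceeded.

Section 2 collects notation and properties of the resolvent. The bounds are proved in Section 3. Section 4 constructs the extremal graphs and draws the consequence for Schweitzer's conjecture, and Section 5 concludes.

## 2. Basics

We first describe the class of graphs and then reduce the problem to estimates for the resolvent.

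### 2.1. Graphs with polynomial volume growth

From now on, all graphs are finite, connected, simple and unweighted. We write $L=L_G$ for the degree matrix minus the adjacency matrix, and $B(x,r)=\{z:d(x,z)\le r\}$. For $\nu\ge1$ and $\Lambda\ge2$, let $\mathcal G(\nu,\Lambda)$ be the class of graphs with at least two nodes such that

$$\Lambda^{-1}r^\nu\le|B(x,r)|\le\Lambda r^\nu\qquad\text{for all nodes $x$ and } 1\le r\le\operatorname{diam}G.\tag{2.1}$$

The second inequality then holds for all $r\ge1$, and all degrees are at most $\Lambda-1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu,\Lambda,\alpha$ and may change from line to line. Constants in volume estimates never depend on $\alpha$. We write $a\asymp b$ for $cb\le a\le Cb$, and we set

$$\gamma=\frac{3\nu-1}{\nu+1},\qquad \theta=\begin{cases}1/4,&\nu=2,\\[2pt] \min\left\{1,\dfrac{(\nu-1)^2}{\nu+1}\right\},&\nu>2.\end{cases}$$

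### 2.2. The fractional Laplacian and the resolvent

For $s>0$, let $g_s(x,y)=[(L+sI)^{-1}]_{xy}$. These numbers are positive, decrease with $s$, and satisfy $\sum_yg_s(x,y)=1/s$. The formula $z^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty s^{\alpha-1}\frac{z}{z+s}\,ds$ gives, for $x\ne y$,

$$|[L^\alpha]_{xy}|=\frac{\sin\pi\alpha}{\pi}\int_0^\infty s^\alpha g_s(x,y)\,ds.\tag{2.2}$$

By monotonicity, it follows that

$$|[L^\alpha]_{xy}|\ge c\,s^{1+\alpha}g_s(x,y)\qquad\text{for every }s>0.\tag{2.3}$$

Let $\nabla_e\phi$ denote the difference of a real function $\phi$ along an arbitrarily oriented edge $e$. We put

$$\mathcal E_s(\phi,\psi)=\sum_e\nabla_e\phi\,\nabla_e\psi+s\sum_z\phi(z)\psi(z),\qquad \mathcal E^U(\phi)=\sum_{e\subset U}(\nabla_e\phi)^2,$$

and $\mathcal E_s(\phi)=\mathcal E_s(\phi,\phi)$. Then

$$\mathcal E_s(g_s(x,\cdot),\phi)=\phi(x),\qquad g_s(x,x)=\max_{\phi\neq0}\frac{\phi(x)^2}{\mathcal E_s(\phi)}.\tag{2.4}$$

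In particular, $g_s(x,x)$ can only increase when $G$ is replaced by a subgraph containing $x$.

**Lemma 2.1.** *Let $u=g_s(x,\cdot)$.*

*(i) From every node there is a path to $x$ along which $u$ increases.*

*(ii) If $G\in\mathcal G(\nu,\Lambda)$ and $s\le1$, then $u(x)\ge1/\Lambda$, and $u(z')\le\Lambda u(z)$ for adjacent nodes $z,z'$.*

*Proof.* We have $(\deg z+s)u(z)=\delta_x(z)+\sum_{z'\sim z}u(z')$. This gives (ii). It also shows that each $z\ne x$ has a neighbor with a larger value, which gives (i). ∎

The next lemma is a discrete form of Moser's logarithmic estimate [11].

**Lemma 2.2.** *Let $u=(L+sI)^{-1}\sigma$ with $\sigma\ge0$, $\sigma\ne0$. If $\eta$ is a real function that equals $1$ on a set $U$ of nodes, then*

$$\sum_z\frac{\sigma(z)\eta(z)^2}{u(z)}+\mathcal E^U(\log u)\le\mathcal E_s(\eta).$$

*Proof.* The first sum equals $\mathcal E_s(u,\eta^2/u)$. Expanding edge by edge, we find

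$$\mathcal E_s(u,\eta^2/u)=\mathcal E_s(\eta)-\sum_{\{z,z'\}}\left(\eta(z)\sqrt{\frac{u(z')}{u(z)}}-\eta(z')\sqrt{\frac{u(z)}{u(z')}}\right)^2.$$

For an edge $e\subset U$, the square equals $4\sinh^2(\tfrac12\nabla_e\log u)\ge(\nabla_e\log u)^2$. ∎

We mostly use the cutoff $\eta_r$ that equals $1$ on $B(x,r)$, vanishes outside $B(x,2r)$, and is linear in $d(x,\cdot)$ in between. On $\mathcal G(\nu,\Lambda)$ it satisfies

$$\mathcal E_s(\eta_r)\le C(r^{\nu-2}+sr^\nu),\qquad r\ge1,\ s\ge 0.\tag{2.5}$$

## 3. Decay under polynomial volume growth

We prove the upper bound in Section 3.1 and the lower bounds in Sections 3.2 and 3.3. Throughout this section, $G\in\mathcal G(\nu,\Lambda)$, the nodes $x\ne y$ have distance $d$, and $u=g_s(x,\cdot)$.

### 3.1. The upper bound

On-diagonal bounds such as that of [2] exploit the volume near one node. By Lemma 2.1, the function $u$ is at least $u(y)$ along a whole path, so we can exploit the volume near all nodes of that path. Put

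$$\Phi_s(\delta)=s^{-2/(\nu+1)}\delta^{-1}+s^{-1}\delta^{-\nu}.$$

**Lemma 3.1.** *Suppose that $\phi\ge a\ge0$ on a path whose ends have distance at least $\delta\ge1$. Then $a^2\le C\,\Phi_s(\delta)\,\mathcal E_s(\phi)$.*

*Proof.* For $s\ge1$, this follows from $\mathcal E_s(\phi)\ge s\delta a^2$. For $s<1$, put $R=\min\{\delta,s^{-1/(\nu+1)}\}$. Choose nodes of the path at distances $0,\lceil3R\rceil,2\lceil3R\rceil,\dots$ from one end. The balls of radius $R$ around them are disjoint, and there are at least $\delta/(4R)$ of them.

For a node $z$ in such a ball $B$, the Cauchy–Schwarz inequality along a shortest path to the center gives $a^2\le2\phi(z)^2+2R\,\mathcal E^B(\phi)$. Averaging over $z\in B$ and summing over the balls, we get

$$a^2\le C\,\frac R\delta\left(R+\frac1{sR^\nu}\right)\mathcal E_s(\phi)\le\frac{C}{s\delta R^{\nu-1}}\,\mathcal E_s(\phi).$$

The two possible values of $R$ yield the two terms of $\Phi_s(\delta)$. ∎

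**Theorem 3.2.** *Let $G\in\mathcal G(\nu,\Lambda)$ with $\nu\ge1$, and let $\alpha\in(0,1)$. Then for all $x\ne y$,*

$$|[L^\alpha]_{xy}|\le C\,d(x,y)^{-2\alpha-\gamma}.$$

*Proof.* Since $\|L^\alpha\|_2\le2\Lambda$, we may assume $d\ge6$. Let $\delta=\lfloor d/6\rfloor$ and $\Phi=\Phi_s(d)\asymp\Phi_s(\delta)$.

Take $z$ with $d(x,z)\ge\delta$ and put $\phi=\min\{u,u(z)\}$. By Lemma 2.1(i), $\phi$ equals $u(z)$ on a path from $z$ to $x$. Moreover, $\mathcal E_s(\phi)\le\mathcal E_s(u,\phi)=u(z)$. Lemma 3.1 therefore gives

$$u(z)\le C\Phi\qquad\text{whenever }d(x,z)\ge\delta.\tag{3.1}$$

For large $s$ we need more. Let $T_k=\sum_{d(x,z)\ge k\delta}u(z)^2$. Then $T_1\le C\Phi/s$, by (3.1) and $\sum_z u(z)=1/s$. For $k\ge1$, let $\chi_k$ equal $0$ up to distance $k\delta$ from $x$, equal $1$ from distance $(k+1)\delta$ on, and be linear in between. As $\mathcal E_s(u,\chi_k^2u)=0$ by (2.4), we have

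$$sT_{k+1}\le\mathcal E_s(\chi_ku)=\sum_{e=\{z,z'\}}u(z)u(z')(\nabla_e\chi_k)^2\le\Lambda\delta^{-2}T_k.$$

Hence $\mathcal E_s(\chi_4u)\le C\Phi\,(sd^2)^{-4}$.

Follow an increasing path from $y$ until it first reaches distance $5\delta$ from $x$. On this part of the path, $\chi_4u\ge u(y)$. Lemma 3.1 and (3.1) now yield

$$g_s(x,y)\le C\,\Phi_s(d)\min\{1,(sd^2)^{-2}\}.$$

Insert this into (2.2) and substitute $s=t/d^2$. The two terms of $\Phi_s(d)$ give convergent integrals and contribute $Cd^{-2\alpha-3+4/(\nu+1)}=Cd^{-2\alpha-\gamma}$ and $Cd^{-2\alpha-\nu}$. Finally, $\nu-\gamma=(\nu-1)^2/(\nu+1)\ge0$. ∎

### 3.2. The lower bound in the case $\nu<2$

Below dimension two, Lemma 2.2 is all that is needed.

**Theorem 3.3.** *Let $G\in\mathcal G(\nu,\Lambda)$ with $1\le\nu<2$, and let $\alpha\in(0,1)$. Then for all $x\neq y$,*

$$|[L^\alpha]_{xy}|\ge c\,d(x,y)^{-(\nu+2\alpha)/(2-\nu)}.$$

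*Proof.* Let $r=d^{1/(2-\nu)}\ge d$ and $s=r^{-2}$. Lemma 2.2 and (2.5) give

$$\frac1{u(x)}+\mathcal E^{B(x,r)}(\log u)\le\frac Cd.$$

Thus $u(x)\ge cd$. The Cauchy–Schwarz inequality along a shortest path gives $\log(u(x)/u(y))\le C$. By (2.3), we obtain $|[L^\alpha]_{xy}|\ge c\,r^{-2-2\alpha}d=c\,r^{-\nu-2\alpha}$. ∎

### 3.3. The lower bound in the case $\nu\ge2$

For $2\le\nu<3$, an estimate along a single path is no longer sharp. We use instead that the values of $\log u$ on a sphere around $x$ cannot have large gaps, so that many disjoint paths carry energy.

Let $\nu\ge2$ and $s\le1$. Put

$$v=\log u,\qquad I=[v(y),v(x)),\qquad B_\rho=B(x,\rho),\qquad Y=\mathcal E^{B_{9d}}(v).$$

Our goal is to bound the length of $I$. For sets of real numbers, $|\cdot|$ denotes Lebesgue measure. An edge $e$ *crosses* the level $k\in\mathbb R$ if $\min_ev\le k<\max_ev$. For integers $\rho$ with $d\le\rho\le9d$, define the normalized flux

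$$F_\rho(k)=\exp(-k)\sum_{e\subset B_\rho,\ e\text{ crosses }k}|\nabla_eu|,$$

which is nondecreasing in $\rho$. We need three further properties.

**(F1)** By Lemma 2.1(ii) and the mean value theorem, the contribution of a crossing edge lies between $\Lambda^{-1}|\nabla_ev|$ and $\Lambda|\nabla_ev|$. Consequently, $\int F_{9d}(k)\,dk\le\Lambda Y$.

**(F2)** Consider a path of length at most $p$. Its edges with $|\nabla_ev|<1/p$ cross a set of levels of measure at most $1$. So, outside a set of measure at most $1$, every level between the values of $v$ at its ends is crossed by an edge of the path that contributes at least $1/(\Lambda p)$.

**(F3)** Let $k<k'$ lie in $I$, and suppose that $v$ takes no value in $(k,k']$ on the sphere $\Sigma_\rho=\{z:d(x,z)=\rho\}$. Then

$$F_\rho(k')\le\exp(k-k')F_\rho(k)+s|B_\rho|.$$

Indeed, the set $S=\{z\in B_\rho:k<v(z)\le k'\}$ does not contain $x$, and all edges at its nodes lie in $B_\rho$. Summing the equation $(L+sI)u=0$ over $S$ gives

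$$\exp(k')F_\rho(k')-\exp(k)F_\rho(k)=s\sum_{z\in S}u(z)\le s\exp(k')|B_\rho|.$$

Let $b(\rho,\tau)=|\{k\in I:F_\rho(k)<\tau\}|$. The next lemma shows that enlarging the ball raises the flux at most levels.

**Lemma 3.4.** *There is $c_1=c_1(\nu,\Lambda)\in(0,1/\Lambda]$ with the following property. Let $1\le\ell\le h\le d$ and $d\le\rho\le9d-2h$ be integers, and let $T\ge\tau\ge2s|B_{9d}|$. Then*

$$b\left(\rho+2h,\frac{c_1h}{\ell^2}\right)\le b(\rho,\tau)+\frac{\Lambda Y}T+C\,\frac dh\left(\frac d\ell\right)^{\nu-1}\log\frac{2T}\tau.$$

*Proof.* Let $X=\{k\in I:F_\rho(k)\ge\tau,\ F_{9d}(k)\le T\}$. By (F1), the first two terms on the right bound $|I\setminus X|$.

Let $Z$ be a maximal subset of $B_{\rho+h}\setminus B_\rho$ with mutual distances greater than $\ell$. The balls $B(z,\ell)$, $z\in Z$, cover this annulus and lie in $B_{\rho+2h}$. The balls of half the radius are disjoint. So (2.1) shows that $|Z|\le C(d/\ell)^\nu$ and that each node lies in at most $C$ of the balls $B(z,\ell)$.

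Let $I_z$ be the closed interval spanned by the values of $v$ on $B(z,\ell)$. Apply (F2) to a path through $z$ that joins a minimum and a maximum. This gives a set $I_z'\subset I_z$ with $|I_z\setminus I_z'|\le1$, such that at each level in $I_z'$ some edge of $B(z,\ell)$ contributes at least $1/(2\Lambda\ell)$.

For $r=\rho+1,\dots,\rho+h$, let $Z_r$ consist of those $z\in Z$ whose ball meets $\Sigma_r$. The set $I\setminus\bigcup_{z\in Z_r}I_z$ is a union of at most $|Z_r|+1$ intervals. By (F3), two points of $X$ in the same interval differ by at most $\log(2T/\tau)$. Therefore $X_r=X\setminus\bigcup_{z\in Z_r}I_z'$ satisfies

$$|X_r|\le C(|Z_r|+1)\log(2T/\tau).$$

Each $z$ belongs to at most $3\ell$ of the sets $Z_r$, and $h\le\ell(d/\ell)^\nu$. Hence $\sum_r|X_r|\le C\ell(d/\ell)^\nu\log(2T/\tau)$. It follows that the last term in the assertion bounds the measure of the levels lying in at least $h/2$ of the sets $X_r$.

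Any other $k\in X$ lies in $I_z'$ for at least $h/(6\ell)$ different nodes $z$. Since the balls have bounded overlap, $F_{\rho+2h}(k)\ge c_1h/\ell^2$. ∎

A single application of the lemma would lose a logarithm. We avoid this loss by passing from coarse to fine scales.

**Proposition 3.5.** *There is $c_0=c_0(\nu,\Lambda)\in(0,1]$ such that, for $s\le c_0d^{-\nu-1}$ and every real $N\in[1,d]$,*

$$\log\frac{u(x)}{u(y)}\le C\left(\frac{dY}{N^2}+N^{\nu-1}\right).$$

*Proof.* Choose $c_0$ so that $2s|B_{9d}|\le c_1/d$. Let $n=\lfloor\log_8N\rfloor$. For $0\le j\le n$, put

$$\ell_j=\lceil4^jd/N\rceil,\qquad h_j=\lceil2^{-j}d\rceil,\qquad\tau_j=\frac{c_1h_j}{\ell_j^2}\asymp\frac{N^2}{32^j\,d},\qquad T_j=2^j\tau_0,$$

and let $\tau_{n+1}=c_1/d$. Then $\ell_j\le h_j\le d$ and $\tau_0\ge\dots\ge\tau_{n+1}$. We also have $\log(2T_j/\tau_{j+1})\le C(j+1)$, where for $j=n$ we use $N<8^{n+1}$.

Define $\rho_{n+1}=d$ and $\rho_j=\rho_{j+1}+2h_j$. As $h_j\le2^{1-j}d$, all these radii are at most $9d$. By (F2), applied to a shortest path from $x$ to $y$, we have $b(d,\tau_{n+1})\le1$. Now use Lemma 3.4 with the parameters $\ell_j,h_j,\rho_{j+1},\tau_{j+1},T_j$ for $j=n,\dots,0$. This gives

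$$b(\rho_0,\tau_0)\le1+\frac{2\Lambda Y}{\tau_0}+CN^{\nu-1}\sum_{j\ge0}(j+1)2^j4^{-j(\nu-1)}.$$

The series converges because $\nu\ge2$. Finally, $|I|\le b(\rho_0,\tau_0)+\Lambda Y/\tau_0$ by (F1). ∎

**Theorem 3.6.** *Let $G\in\mathcal G(\nu,\Lambda)$ with $\nu\ge2$, and let $\alpha\in(0,1)$. Then for all $x\ne y$,*

$$|[L^\alpha]_{xy}|\ge\exp\left(-C\,d(x,y)^\theta\right).$$

*Proof.* By (2.3) and $u(x)\ge1/\Lambda$, it suffices to find $s\in[\exp(-Cd^\theta),1]$ with $\log(u(x)/u(y))\le Cd^\theta$.

For $\nu\ge3$, take $s=1$ and use Lemma 2.1(ii).

For $2<\nu<3$, take $s=c_0d^{-\nu-1}$. Lemma 2.2 with $\eta_{9d}$ gives $Y\le Cd^{\nu-2}$. Proposition 3.5 with $N=d^{(\nu-1)/(\nu+1)}$ then gives the claim.

For $\nu=2$, let $n=\lceil d^{1/4}\rceil$ and $s=c_04^{-n}d^{-3}$. Let $\eta$ be the mean of the $n$ cutoffs $\eta_r$ with $r=9d\cdot2^i$, $0\le i<n$. These cutoffs vary on disjoint sets of edges, so Lemma 2.2 and (2.5) give

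$$Y\le\mathcal E_s(\eta)\le C/n+Cs4^nd^2\le Cd^{-1/4}.$$

Now apply Proposition 3.5 with $N=d^{1/4}$. ∎

## 4. Sharpness of the decay bounds

For $\nu=1$, Theorems 3.2 and 3.3 have the same exponent $1+2\alpha$, so both are attained by chains. For $\nu>1$, we combine two kinds of graphs with the same growth. One kind conducts as well as its volume allows, and the other conducts no better than a chain. In the constructions we assume $\nu>1$, and the constants do not depend on $\Lambda$.

### 4.1. Blocks, cables and resistors

Our good conductors are discrete Laakso spaces [9]; see also [1]. The poor conductors play the role of the Vicsek trees in [2].

Let $\operatorname{ord}p$ be the exponent of $2$ in the positive integer $p$, and let $m_t=\lfloor(\nu-1)t\rfloor$. In a binary word, the bits numbered $m_{t-1}+1,\dots,m_t$ have *type* $t\ge1$. There are at most $\nu$ bits of each type. All sizes below are powers of two.

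- A **block** of size $\ell=2^j$ has the nodes $(p,\omega)$ with *position* $p\in\{1,\dots,\ell\}$ and word $\omega\in\{0,1\}^{m_j}$. We join $(p,\omega)$ to $(p+1,\omega)$. We also join $(p,\omega)$ to $(p,\omega')$ if the words differ in exactly one bit and this bit has type $\operatorname{ord}p$. The *root* is $(1,0\cdots0)$.
- A **cable** with sizes $\ell_1,\dots,\ell_n$ is a row of blocks of these sizes. A node at the last position of one block is joined to a node at the first position of the next if one of their words is a prefix of the other. We then number the positions consecutively along the cable.
- A **resistor** of size $\ell$ is a path $0,1,\dots,\ell$, called its *spine*, in which each inner node $p$ is the root of an attached block of size $2^{\operatorname{ord}p}$. Its *ends* are $0$ and $\ell$.

**Lemma 4.1.** *(i) A block or resistor of size $\ell$ has diameter at most $C\ell$. Its balls satisfy $|B(z,r)|\le Cr^\nu$ for $r\ge1$, and $|B(z,r)|\ge cr^\nu$ for $1\le r\le\ell$.*

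*(ii) Suppose that consecutive sizes in a cable differ by a factor of at most $D$. Then a ball of radius $1\le r\le\ell_i/D$ around a node of the $i$th block has at most $C(\nu,D)\,r^\nu$ nodes.*

*Proof.* An interval of length $2r$ contains at most one positive integer $p$ with $2^{\operatorname{ord}p}>2r$. Within a ball of radius $r$ in a block, therefore, at most $(\nu-1)\log_2(2r)+\nu$ bits can vary. This gives the upper bound for blocks. The same count proves (ii), because that ball meets at most three blocks and their word lengths differ by a bounded amount.

For $2^t\le\ell$, every position of a block is within $2^t$ of a position of order $t$. Hence $\sum_{t'\le t}(2^{t'+1}+\nu)\le C2^t$ steps suffice to set all bits of types up to $t$ arbitrarily and return to the initial position. Thus $|B(z,C2^t)|\ge2^{t+m_t}$. The lower bound and the diameter bound follow.

A ball of radius $r$ in a resistor meets at most one block of size greater than $2r$, in at most $Cr^\nu$ nodes. The other blocks contribute at most $\sum_{2^t\le2r}(4r/2^t)2^{t\nu}\le Cr^\nu$ nodes, since $\nu>1$. Conversely, for $2^t<\ell$, every node is within $C2^t$ of a block of size at least $2^t$. This gives the lower bound. The diameter bound is clear. ∎

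We will glue cables and resistors, the *pieces*, at single nodes, the *junctions*. Each junction will lie in at most three pieces. By considering the last junction on a shortest path, we obtain the following principle.

**(G)** A ball $B(z,r)$ in the glued graph is covered by balls of radius $r$ taken inside the pieces, centered at $z$ or at junctions in $B(z,r)$.

The next estimate uses the method of random paths; see [10].

**Lemma 4.2.** *Let $W$ be a cable with sizes $\ell_1,\dots,\ell_n$, roots $z_1,\dots,z_n$ and resolvent $g^W_s$. Then for $i\le i'$,*

$$g_s^W(z_i,z_i)\le C\Bigg(\sum_{1\le2^t\le\ell_i}2^{t(2-\nu)}+\sum_{j=i}^{i'}\ell_j^{2-\nu}+\frac1{s\,\ell_{i'}^\nu}\Bigg).$$

*Proof.* Start at $z_i$ and move toward larger positions. At the $2^t$th position of block $i$, flip each bit of type $t$ with probability $1/2$. On entering a new block, shorten the word or extend it by fair random bits, as required. At the end of block $i'$, turn around and stop at a uniformly chosen position of this block.

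The distribution $q$ of the final node is uniform on block $i'$. Let $f(e)$ be the expected number of traversals of the edge $e$. For every $\phi$,

$$|\phi(z_i)|\le\sum_ef(e)|\nabla_e\phi|+\sum_zq(z)|\phi(z)|\le\Big(\sum_ef(e)^2+\frac1s\sum_zq(z)^2\Big)^{1/2}\mathcal E_s(\phi)^{1/2}.$$

The forward passage through the positions in $[2^t,2^{t+1})$ of block $i$ takes at most $C2^t$ steps, and it uses each edge with probability at most $C2^{-t(\nu-1)}$. A passage through a later block $j$, or the way back when $j=i'$, takes at most $\ell_j$ steps, and it uses each edge with probability at most $C\ell_j^{1-\nu}$. Each edge belongs to at most two of these passages. The assertion now follows from (2.4). ∎

### 4.2. Graphs with the slowest decay

The idea is to connect $x$ and $y$ by a thin cable and to insulate it from the rest of the volume that (2.1) requires.

**Theorem 4.3.** *For every $\nu\ge1$ there is $\Lambda$ with the following property. For all $\alpha\in(0,1)$ and all integers $d\ge1$, some $G\in\mathcal G(\nu,\Lambda)$ has nodes $x,y$ at distance $d$ with*

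$$|[L^\alpha]_{xy}|\ge c\,d^{-2\alpha-\gamma}.$$

*Proof.* We may assume $\nu>1$. Let $\lambda$ be the power of two with $d<\lambda\le2d$. Let $w\le\lambda$ be the smallest power of two with $w^{\nu+1}\ge\lambda^2$. Take a cable $W$ of $\lambda/w$ blocks of size $w$, and a resistor of size $\lambda$, the *backbone*. If a root of $W$ has position $p$, connect it to the spine node $p$ of the backbone by a resistor of size $w$, a *link*.

Assign the position $p$ to this link. Likewise, assign to each spine node of the backbone, and to its block, the number of that spine node. Positions then change by at most one along an edge.

We first verify (2.1). The diameter is at most $C\lambda$. A ball of radius $r\le w$ contains at most six junctions, so Lemma 4.1 and (G) apply. Now let $r\ge w$. The ball contains at most $C(r/w)w^\nu\le Cr^\nu$ nodes of $W$ and of the links. It contains at most $Cr^\nu$ nodes of the backbone, because the positions show that distances in the backbone have not been shortened. Every node is within $Cw$ of the backbone, which gives the lower bound.

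Let $a\asymp w^{\nu-1}$ be the number of words in $W$, and let $s=\lambda^{-2}$. Let $\eta$ equal $1$ on $W$ and $0$ on the backbone. On each link, let it be linear along the spine and constant on the attached blocks. Then

$$\mathcal E_s(\eta)\le\frac\lambda{w^2}+Cs\lambda w^{\nu-1}\le\frac{Ca}\lambda.$$

For each word $\omega$, the nodes of $W$ carrying $\omega$ form a path from a node $x_\omega$ at position $1$ to a node $y_\omega$ at position $\lambda$. These paths are disjoint. Lemma 2.2, applied to $u=\frac1a\sum_\omega g_s(x_\omega,\cdot)$, gives

$$\sum_\omega\left(\frac1{a\,u(x_\omega)}+\frac1\lambda\log^2\frac{u(x_\omega)}{u(y_\omega)}\right)\le\frac{Ca}\lambda.$$

One of the $a$ summands is at most $C/\lambda$. For the corresponding word $\omega$, we get $u(y_\omega)\ge c\lambda/a$. Hence $g_s(x,y_\omega)\ge c\lambda/a$ for some $x=x_{\omega'}$.

Since $d(x,y_\omega)\ge\lambda-1\ge d$, Lemma 2.1(i) provides a node $y$ with $d(x,y)=d$ and $g_s(x,y)\ge c\lambda/a$. By (2.3),

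$$|[L^\alpha]_{xy}|\ge c\,\lambda^{-1-2\alpha}w^{1-\nu}\asymp d^{-2\alpha-\gamma}.\qquad∎$$

Theorems 3.2 and 4.3 decide the conjecture of [12] for each growth exponent.

**Corollary 4.4.** *Let $\nu\ge1$ and $\alpha\in(0,1)$. A bound $|[L^\alpha]_{xy}|\le C(\nu,\Lambda,\alpha)\,d(x,y)^{-4\alpha}$, $x\ne y$, holds on $\mathcal G(\nu,\Lambda)$ for every $\Lambda$ if and only if*

$$\alpha\le\frac{3\nu-1}{2\nu+2}.$$

For quadratic growth, the threshold is $\alpha=5/6$. Note also that $\gamma<3$ for all $\nu$, whereas the lattice exponent $\nu+2\alpha$ is unbounded.

### 4.3. Ladders of cables

To make an entry small, we place many cables between $x$ and $y$. Each of them carries most of the arriving current far away.

Given a cable $W$ with sizes $\ell_1,\dots,\ell_n$ and an integer $M\ge1$, take copies $W_0,\dots,W_M$ of $W$. For all $i$ and all $k<M$, connect the $i$th roots of $W_k$ and $W_{k+1}$ by a resistor of size $\ell_i$. All nodes of this resistor inherit the position of these roots. We call the resulting graph a *ladder*.

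Put $w=\min_i\ell_i$ and $\lambda=\sum_i\ell_i$. For a *run* $J$, that is, a nonempty set of consecutive indices, let

$$\ell(J)=\sum_{i\in J}\ell_i,\qquad\Psi(J)=\min\left\{M,\frac{\ell(J)}{\min_{i\in J}\ell_i}\right\}\sum_{i\in J}\ell_i^\nu.$$

**Lemma 4.5.** *Suppose that $Mw\le\lambda$ and that, for all $i<n$ and all runs $J$,*

$$D^{-1}\le\frac{\ell_{i+1}}{\ell_i}\le D,\qquad D^{-1}\le\frac{\Psi(J)}{\ell(J)^\nu}\le D.\tag{4.1}$$

*Then the ladder belongs to $\mathcal G(\nu,\Lambda)$ for some $\Lambda=\Lambda(\nu,D)$.*

*Proof.* Constants may depend on $D$. As $Mw\le\lambda$, the diameter is at most $C\lambda$, and the number of nodes is at most $C\Psi(\{1,\dots,n\})\le C\lambda^\nu$. So it suffices to consider radii $r\le\lambda$. Let $z$ lie in the $i$th block of a cable or in a resistor with index $i$.

We begin with the upper bound. If $r\le\ell_i/D^2$, then $B(z,r)$ involves only the indices $i-1,i,i+1$ and contains a bounded number of junctions. Lemma 4.1 and (G) apply.

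Otherwise, let $J$ index the blocks having a position within $r$ of that of $z$. The first condition in (4.1) gives $r\le\ell(J)\le Cr$. Inside the ball, passing from one cable to the next takes at least $\min_{j\in J}\ell_j$ steps. Thus $|B(z,r)|\le C\Psi(J)\le Cr^\nu$.

The lower bound follows from Lemma 4.1 if $r\le\ell_i$. Otherwise, enlarge $J=\{i\}$ one index at a time until $\ell(J)\ge r$. Then $\ell(J)\le(D+1)r$. Using the shortest resistors with index in $J$, we reach at least $\min\{M,\ell(J)/\min_{j\in J}\ell_j\}$ cables within $Cr$ steps. In each of them, all blocks with index in $J$ are reached within a further $Cr$ steps. Hence $|B(z,Cr)|\ge c\Psi(J)\ge cr^\nu$. ∎

**Lemma 4.6.** *Let $d$ be an integer with $Mw\le d\le\lambda/3$. Then the ladder has nodes $x,y$ at distance $d$, with $x$ a root of $W_0$, such that for all $s>0$,*

$$g_s(x,y)\le g_s^W(x,x)\min\{1,\kappa(s)\}^M,\qquad\text{where}\quad\kappa(s)=2\sum_{i=1}^n\frac{g_s^W(z_i,z_i)}{\ell_i}.$$

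*Proof.* Let $x$ be the root of a block of size $w$ in $W_0$. The connected graph $W_M$ has a node within distance $Mw$ of $x$, and a node at distance at least $(\lambda-1)/2\ge d$. It therefore has a node $y$ at distance exactly $d$.

Let $u=g_s(x,\cdot)$ and $U_k=\max_{W_k}u$. Every path from $W_{k+1}$ to $x$ meets $W_k$. So Lemma 2.1(i) and (2.4) give

$$U_M\le\dots\le U_0=g_s(x,x)\le g_s^W(x,x).$$

Sum the equation $(L+sI)u=0$ over the block attached to an inner spine node $p$ of a resistor. This gives $u(p-1)-2u(p)+u(p+1)>0$, so $u$ is convex along every spine.

Now let $k\ge1$, and consider a resistor at the $i$th root of $W_k$. By convexity, $u$ increases by at most $U_{k-1}/\ell_i$ in the first step from this root into the resistor. There are at most two such resistors. The restriction of $u$ to $W_k$ therefore satisfies

$$(L_W+sI)u\le2U_{k-1}\sum_i\ell_i^{-1}\delta_{z_i}.$$

Since $0<g_s^W(z,z_i)\le g_s^W(z_i,z_i)$ by Lemma 2.1(i), we conclude that $U_k\le\kappa(s)U_{k-1}$. ∎

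For $\nu\ge2$, we need (4.1) with $D$ independent of $M$. We obtain the sizes by a subdivision modeled on the rectangle tilings of Ebrahimnejad and Lee [5].

Fix a power of two $K\ge4$, and put

$$Q=\frac{K^\nu-K}{K-1}\ge K^{\nu-1}.$$

Let $M>1$ be a power of $K$, and let $w$ be a power of two. Starting at the origin, lay out consecutive intervals of lengths $K^jMw$ for $j=0,\dots,j_*$. We call them *stages* and give each the *height* $M$.

Subdivide repeatedly. An interval of height $H$ splits into $K$ equal parts, of which the second has height $H/K$ and the others have height $H/Q$. The stages and all intervals obtained from them are *tiles*. A tile is *used* if all its proper ancestors have height greater than $1$. A used tile of height at most $1$ is *final*.

The lengths of the final tiles, from left to right, are the sizes $\ell_i$. They are powers of two. Those in stage $j$ are at least $K^jw$, and the smallest of all is $w$.

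**Lemma 4.7.** *For $\nu\ge2$, these sizes satisfy (4.1) with $D=D(\nu,K)$.*

*Proof.* Constants may depend on $K$. Since $(K-1)Q+K=K^\nu$, the sum of $(\text{length})^\nu/\text{height}$ is preserved under subdivision. Final tiles have heights in $(1/Q,1]$. A shortest final tile within a used tile is found by always taking the second part. For a used tile of length $r$ and height $H$, viewed as a run, we thus have

$$\sum_i\ell_i^\nu\asymp\frac{r^\nu}H,\qquad\frac r{\min_i\ell_i}\asymp H,\qquad\Psi\asymp r^\nu.\tag{4.2}$$

Next, the heights of adjacent tiles of equal length differ by a factor of at most $Q$. Within one stage, such tiles descend from adjacent siblings through equally many last and first parts, and each of these steps divides the height by $Q$. In consecutive stages, the numbers of such steps differ by one.

Suppose that final tiles of lengths $\ell'<\ell$ are adjacent. The parent of the shorter one has length $K\ell'\le\ell$ and height greater than $1$. It is adjacent to an equally long tile contained in the longer final tile, and that tile has height at most $K\ell'/\ell$. Hence $\ell<QK\ell'$. This is the first condition in (4.1).

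For the second condition, view a run $J$ as an interval of length $r$. A stage containing its midpoint has length at least $r/4$. So the midpoint lies in a tile with length in $(r/(4K),r/4]$, and this tile lies in $J$. It is either used or contained in a final tile of $J$. Since $\Psi$ increases under inclusion, (4.2) gives $\Psi(J)\ge cr^\nu$.

Conversely, let $r'\in[r,Kr)$ be of the form $K^jMw$ with $j\in\mathbb Z$. If $J$ overlaps a stage shorter than $r'$, then it lies in the union of the stages of length at most $r'$. In this case (4.2) gives $\sum_{i\in J}\ell_i^\nu\le Cr^\nu/M$, so $\Psi(J)\le Cr^\nu$.

Otherwise, $J$ is covered by one tile or two adjacent tiles of length $r'$, each containing a final tile of $J$. These tiles are used and have comparable heights. Again (4.2) gives $\Psi(J)\le Cr^\nu$. ∎

### 4.4. Graphs with the fastest decay

It remains to choose the parameters of the ladder.

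**Theorem 4.8.** *Let $\nu\ge1$ and $\alpha\in(0,1)$. If $\nu>2$, fix also $\beta\in(0,\theta)$, and allow all constants to depend on $\beta$. There is $\Lambda$, independent of $\alpha$, such that for every sufficiently large integer $d$ some $G\in\mathcal G(\nu,\Lambda)$ has nodes $x,y$ at distance $d$ with*

$$|[L^\alpha]_{xy}|\le\begin{cases}C\,d^{-(\nu+2\alpha)/(2-\nu)},&1\le\nu<2,\\ \exp(-c\,d^{1/4}),&\nu=2,\\ \exp(-c\,d^\beta),&\nu>2.\end{cases}$$

*Proof.* The case $\nu=1$ was settled at the beginning of this section. In the other cases, $G$ is a ladder, Lemma 4.5 gives its growth, and $x,y$ are the nodes from Lemma 4.6.

*The case $1<\nu<2$.* Put $\xi=1-\nu/2$, and fix an integer $M\ge2/\xi$. Let $w$ be the power of two with $Mw\le d<2Mw$. Take $\ell_i=2^{i-1}w$ for $i\le n$, where $n$ is large enough that $\lambda\ge3d$. Since $M$ is fixed and the sizes are geometric, (4.1) holds with $D=D(\nu)$.

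We claim that $g_s^W(z_i,z_i)\le Cs^{-\xi}$ for all $s\ge\ell_n^{-2}$. There are three ranges.

- For $s\ge1$, use $g_s^W\le1/s$.
- For $\ell_i^{-2}\le s<1$, block $i$ contains a block of size $\asymp s^{-1/2}$ with the same root, obtained by restricting the positions and setting the later bits to zero. Apply Lemma 4.2 to this subgraph.
- For $\ell_n^{-2}\le s<\ell_i^{-2}$, apply Lemma 4.2 with $\ell_{i'}\asymp s^{-1/2}$.

Thus $\kappa(s)\le Cs^{-\xi}/d$ for $s\ge\ell_n^{-2}$. Using $g_s\le1/s$ for smaller $s$, we obtain from (2.2) that

$$|[L^\alpha]_{xy}|\le C\ell_n^{-2\alpha}+C\int_0^\infty s^{\alpha-\xi}\min\{1,Cs^{-\xi}/d\}^M\,ds.$$

The integral converges by the choice of $M$. By scaling, it is a constant multiple of $d^{-(1+\alpha-\xi)/\xi}=d^{-(\nu+2\alpha)/(2-\nu)}$. The first term is smaller than this once $n$ is large.

*A reduction for $\nu\ge2$.* We use the sizes of Lemma 4.7 and will arrange that

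$$Mw\le d\le\lambda/3,\qquad\sum_i\ell_i^{-1}\le1,\qquad\kappa(2^{-M})\le\tfrac12.\tag{4.3}$$

Then $\kappa(s)\le\min\{1/2,2/s\}$ for $s\ge2^{-M}$. Lemma 4.6 and $g^W_s\le1/s$ give

$$|[L^\alpha]_{xy}|\le\int_0^{2^{-M}}s^{\alpha-1}\,ds+2^{1-M}\int_0^\infty s^{\alpha-1}\min\{1,2/s\}\,ds\le C\,2^{-\alpha M}.$$

It thus suffices to achieve (4.3) with $M\asymp d^{1/4}$ when $\nu=2$, and with $M\asymp d^\beta$ when $\nu>2$.

*The case $\nu=2$.* Take $K=4$, so that $Q=4$, and let $j_*=M$. Stage $j$ then consists of $M$ final tiles of length $4^jw$. Hence $\sum_i\ell_i^{-1}\le2M/w$. Lemma 4.2 with $i'=n$ gives

$$\kappa(2^{-M})\le C\,\frac Mw\,(M^2+\log w).$$

Put $w=C_1M^3$, where the constant $C_1$ is a sufficiently large power of two. Let $M$ be the largest power of four with $C_1M^4\le d$. Then (4.3) holds for large $d$.

*The case $\nu>2$.* Put $\mu=\min\{\nu,3\}$, so that $\theta=(\mu-1)^2/(\mu+1)$. Let $\varepsilon>0$ be small, and choose $K$ with $K^\varepsilon\ge2$. For $a\in\{1,\mu-2\}$, put

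$$\zeta=\frac{a+1}{\mu-1}+\varepsilon\ge a+\varepsilon.$$

Subdividing a tile multiplies its contribution to the sum of $(\text{length})^{-a}(\text{height})^\zeta$ by

$$K^a\big((K-1)Q^{-\zeta}+K^{-\zeta}\big)\le2K^{-\varepsilon}\le1.$$

Final tiles have height greater than $1/Q$. Summing over the stages, we get $\sum_i\ell_i^{-a}\le CM^\zeta(Mw)^{-a}$, uniformly in $j_*$.

Let $M$ be the largest power of $K$ not exceeding $d^\beta$. Let $w$ be the power of two with $Mw\le d<2Mw$. Choose $j_*$ so large that $\lambda\ge3d$ and $\ell_n^\nu\ge2^M$. Then $\sum_i\ell_i^{-1}\le Cd^{\beta(2/(\mu-1)+\varepsilon)-1}$. Since $\ell_i^{2-\nu}\le\ell_i^{2-\mu}$, Lemma 4.2 with $i'=n$ yields

$$\kappa(2^{-M})\le C\,d^{\beta(2/(\mu-1)+\varepsilon)-1}\left(1+d^{\beta(1+\varepsilon)+2-\mu}\right).$$

At $\varepsilon=0$, the two exponents of $d$ in the expanded product are

$$\frac{2\beta}{\mu-1}-1\qquad\text{and}\qquad\beta\,\frac{\mu+1}{\mu-1}-(\mu-1).$$

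Both are negative, because $\beta<\theta$ and $\mu\le3$. They remain negative for a small $\varepsilon=\varepsilon(\nu,\beta)$. Hence (4.3) holds for large $d$. ∎

## 5. Conclusions

For graphs with volume growth $r^\nu$, the exponent $2\alpha$ of [12] can be raised by exactly $(3\nu-1)/(\nu+1)$. This settles the conjectured exponent $4\alpha$ for every pair $(\nu,\alpha)$. In the opposite direction, we found the optimal power-law lower bound for $\nu<2$. From $\nu=2$ on, volume growth enforces no power-law lower bound, and we determined the critical power of $d$ in the exponential bound that replaces it.

For $\nu>2$, our examples only approach the critical power $\theta$, and their growth constants increase as they do so. We do not know whether $\theta$ itself is attained within a single class $\mathcal G(\nu,\Lambda)$.
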